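# Defeasible Logic Captures the Intersection of Its Total Models over an Infinite Domain Exactly When the Domain Has Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defeasible logic is directly sceptical: it misses floating conclusions, which hold in every extension but for different reasons. We ask whether they can be recovered by rewriting the rules once, for all inputs. We work in Maher's model theory, over an infinite constraint domain of finite signature. Extensions are total models, and inputs are partial interpretations over arbitrary models of the theory of the domain. We prove that every defeasible theory can be rewritten in this way if and only if, for some $l$, the domain has a first-order definable surjection from $l$-tuples onto $(l+1)$-tuples. When there is none, one fixed theory is also beyond the ambiguity propagating and well-founded variants of the logic. For linearly ordered domains the criterion is the same when the inputs are sets of facts, possibly infinite.

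## 1 Introduction

There are two ways to be sceptical about conflicting rules. One can form all the extensions of a theory and keep what they have in common. Or one can settle the status of each literal directly from the status of other literals, as the defeasible logic *DL* does. The second way misses *floating conclusions*, which every extension supports by an argument of its own.

Makinson and Schlechta [17] identified this as a basic difficulty for the direct approach. Schlechta [19] proved that directly sceptical inheritance cannot capture the intersection of extensions. The well-founded defeasible logics of Maier and Nute [16] also reject floating conclusions.

When Maher [13] gave *DL* a model theory, he cited this difference as a reason to avoid extensions. He used partial models instead. To allow for constraints over a domain $\mathcal D$, he let the models range over all domains that satisfy the first-order theory $Th(\mathcal D)$.

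These works compare two readings of the same rules. They do not say whether the direct approach is less *expressive*. For defeasible logics, expressiveness is compared by translations that may use new predicates but must work for all inputs [14].

Results on expressiveness point both ways. Over finite unordered domains, recursive rules cannot detect that a system of parity constraints is unsatisfiable [1, 8]. Over countable structures with enough coding, transfinite induction defines all $\Pi^1_1$ relations [4], and over infinite Herbrand universes the main semantics of logic programs define the same relations [20]. To our knowledge, the boundary has not been located.

In this paper we locate it for Maher's semantics, taking the extensions of a theory to be its total models. Say that $\mathcal D$ *has pairing* if some surjection $D^l\to D^{l+1}$ is first-order definable in it. For an infinite domain of finite signature we prove the following.

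- If $\mathcal D$ has pairing, every theory $T$ has a translation whose *DL* conclusions give exactly the intersection of the extensions of $T$. This holds for every partial input over every model of $Th(\mathcal D)$.
- If $\mathcal D$ does not have pairing, one fixed theory has no such translation. It has none into any logic defined by least and greatest fixed points of positive first-order conditions.

Thus the gap between the two kinds of scepticism can be closed over terms with a binary constructor, and over the integers with addition and multiplication. It cannot be closed over the real field or over linear arithmetic.

The first statement combines classical ideas, namely interpolation and the evaluation of formulas on a stack. The second is the main contribution. It must produce a lower bound in an arbitrary structure from the mere absence of a definable surjection. In the hardest case every tuple is determined by a few elements up to finite ambiguity. We find a large elementary abelian group acting on this ambiguity, and reduce the problem to one about linear forms.

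The paper is arranged as follows. Section 2 presents *DL* over a domain, and Section 3 defines extensions and translations. Sections 4 and 5 prove the two statements. Section 6 shows that, under further assumptions on the domain, the negative result survives when the inputs are sets of facts, or when they lie over $\mathcal D$ itself.

## 2 The Logic *DL* over a Domain

Fix a finite signature $\Sigma$ containing $=$, and an infinite $\Sigma$-structure $\mathcal D$ with universe $D$. Throughout, $M$ and $M'$ are models of $Th(\mathcal D)$. We write $[m]$ for $\{1,\dots,m\}$.

A *defeasible theory* $T$ consists of finitely many facts, strict rules ($\to$), defeasible rules ($\Rightarrow$) and defeaters ($\leadsto$), with an acyclic superiority relation $>$ on the rules. Rules may contain variables. Their bodies may contain *constraints*, that is, atomic $\Sigma$-formulas. Some predicates are designated as *input predicates*, and these occur only in bodies.

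Over $M$, a rule stands for those of its instances whose constraints are true, with the constraints deleted. We write $F$ for the set of instances of facts, $R[q]$ for the rule instances with head $q$, and $A(r)$ for the body of $r$. The subscript $s$ selects strict rules, and $sd$ selects strict and defeasible rules. The complement of the literal $q$ is ${\sim}q$.

A *conclusion* is a ground literal with one of the tags $+\Delta,-\Delta,+\partial,-\partial$. Let $E$ be a set of conclusions and let $d\in\{\Delta,\partial\}$. For a body $A$, the statement $+dA$ means that $+da\in E$ for all $a\in A$, and $-dA$ means that $-da\in E$ for some $a\in A$. The set $\Phi_T(E)$ contains the following conclusions about non-input literals $q$.

- $+\Delta q$, if $q\in F$, or $+\Delta A(r)$ for some $r\in R_s[q]$.
- $-\Delta q$, if $q\notin F$, and $-\Delta A(r)$ for all $r\in R_s[q]$.
- $+\partial q$, if $+\Delta q\in E$, or all of the following hold:
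  1. $+\partial A(r)$ for some $r\in R_{sd}[q]$;
  2. $-\Delta{\sim}q\in E$;
  3. for every $s\in R[{\sim}q]$, either $-\partial A(s)$, or $+\partial A(t)$ for some $t\in R_{sd}[q]$ with $t>s$.
- $-\partial q$, if $-\Delta q\in E$ and one of the following holds:
  1. $-\partial A(r)$ for all $r\in R_{sd}[q]$;
  2. $+\Delta{\sim}q\in E$;
  3. for some $s\in R[{\sim}q]$ we have $+\partial A(s)$, and $-\partial A(t)$ for all $t\in R_{sd}[q]$ with $t>s$.

As in [13], an *interpretation* is a set of conclusions that never contains both $+dq$ and $-dq$, contains $+\partial q$ whenever it contains $+\Delta q$, and contains $-\Delta q$ whenever it contains $-\partial q$. It is *total* if it contains $+dq$ or $-dq$ for every $d$ and $q$. An *input* is an interpretation $J$ of the input literals only. It may be partial, as the conclusions of another defeasible theory may be, and it may be infinite.

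Put $E_0=J$ and $E_{n+1}=J\cup\Phi_T(E_n)$. Then *DL derives* a conclusion from $T$ and $J$ if it lies in $E_n$ for some finite $n$. This is the bottom-up proof theory of [15], which corresponds to Kunen's semantics [11].

**Example 1.** The following rules make every individual a hawk or a dove, without saying which.

$$
\begin{array}{ll}
\Rightarrow \mathit{hawk}(X) \qquad & \mathit{dove}(X)\leadsto\neg\mathit{hawk}(X)\\
\Rightarrow \mathit{dove}(X) & \mathit{hawk}(X)\leadsto\neg\mathit{dove}(X)
\end{array}
$$

We call them the *choice rules*. Add $\mathit{hawk}(X)\Rightarrow\mathit{active}(X)$ and $\mathit{dove}(X)\Rightarrow\mathit{active}(X)$. Either resolution of the conflict makes an individual $a$ active, but *DL* does not derive $+\partial\,\mathit{active}(a)$.

## 3 Extensions and Direct Logics

A tag together with a predicate or negated predicate is a *conclusion form*. We treat conclusion forms as relation symbols, so that $(M,J)$ is a first-order structure. Atoms built from the forms of input predicates are *input atoms*. Since $T$ is finite, the conditions defining $\Phi_T(E)$ are first-order. They are also positive in $E$.

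A *model* of $T$ is an interpretation $E$ whose non-input part equals $\Phi_T(E)$.

**Definition 1.** An *extension* of $T$ for $(M,J)$ is a total model $E\supseteq J'$ of $T$ over $M'$, where $(M',J')$ is any elementary extension of $(M,J)$, possibly $(M,J)$ itself. A conclusion over $M$ is a *sceptical consequence* if it belongs to every extension.

The structures $(M',J')$ play the role of the models of $Th(\mathcal D)$ in [13]. Apart from the presence of inputs, the only change from the consequence relation defined there is the word "total". In Example 1, a total model contains exactly one of $+\partial\,\mathit{hawk}(a)$ and $+\partial\,\mathit{dove}(a)$ for each $a$, and every such choice occurs. So $+\partial\,\mathit{active}(a)$ is a sceptical consequence.

**Definition 2.** A logic *captures* $T$ over $\mathcal D$ if it has a theory $T'$, with the same input predicates, with the following property. For each conclusion form $c$ of $T$ there is a form $c'$ of $T'$ such that, for all $M$, $J$ and $\bar a$, the logic derives $c'(\bar a)$ from $T'$ and $J$ iff $c(\bar a)$ is a sceptical consequence of $T$ for $(M,J)$.

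Our lower bound applies to a wide class of logics. A *$k$-formula* is built from input atoms and first-order $\Sigma$-formulas by arbitrary conjunctions and disjunctions and by the quantifiers $\exists x_i,\forall x_i$ with $i\le k$. The arguments of the input atoms, and the free variables of the $\Sigma$-formulas, must be among $x_1,\dots,x_k$. Input atoms are never negated. We always take $k\ge1$.

**Definition 3.** A logic is *direct* if, for each of its theories and each conclusion form, there are $k$ and a $k$-formula defining the derivable instances of that form in all countable structures $(M,J)$.

The logic *DL* is direct. Substitute a definition of $E_n$ into the conditions for $\Phi_T$, reusing variables in the usual way [10]. This defines every $E_n$ by first-order $k$-formulas, with $k$ depending only on $T$.

Disjunctions and conjunctions deal with limit stages, so the same argument covers every nesting of least and greatest fixed points of positive first-order conditions. Hence the variants of *DL* in [3] are direct, with finite or transfinite iteration. So is well-founded defeasible logic [15], since a greatest unfounded set is the greatest fixed point of a positive condition.

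A *$k$-simulation* from $(M,J)$ to $(M',J')$ is a non-empty family of partial $\Sigma$-elementary maps from $M$ to $M'$, each of size at most $k$, with these properties.

- The family is closed under restriction.
- Each map carries the conclusions of $J$ over its domain into $J'$.
- (*Forth and back.*) Each map of size less than $k$ extends within the family to include any given element of $M$ in its domain, or any given element of $M'$ in its range.

**Lemma 1.** *If there is a $k$-simulation from $(M,J)$ to $(M',J')$, then every closed $k$-formula true in $(M,J)$ is true in $(M',J')$.*

*Proof.* By induction on $\varphi$, each map $f$ of the family sends tuples in its domain that satisfy $\varphi$ to tuples that satisfy $\varphi$. Only the quantifiers need comment. Restrict $f$ to the values of the other free variables, of which there are fewer than $k$. Then use forth for $\exists x_i$ and back for $\forall x_i$. ∎

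## 4 Domains with Pairing

**Definition 4.** $\mathcal D$ *has pairing* if, for some $l\ge1$, a surjection $D^l\to D^{l+1}$ is first-order definable in $\mathcal D$ without parameters.

A domain of trees with a binary constructor $f$ has pairing: send $f(t,u)$ to $(t,u)$, and any other tree $t$ to $(t,t)$. So do $(\mathbb N,+,\times)$ and $(\mathbb Z,+,\times)$.

We translate in three steps. Only the second uses pairing.

**Lemma 2.** *For each conclusion form $c$ of $T$ there is a recursively enumerable set $\Gamma$ of first-order formulas, positive in the input atoms, such that $c(\bar a)$ is a sceptical consequence for $(M,J)$ iff $(M,J)\models\gamma(\bar a)$ for some $\gamma\in\Gamma$.*

*Proof.* Take a new relation symbol $S_b$ for every conclusion form $b$. Let the sentence $\theta$ say that these relations form a total model of $T$ containing the input. Input atoms occur in $\theta$ only negatively, so they occur in $\psi(\bar x):=\theta\to S_c(\bar x)$ only positively.

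Let $\Gamma$ consist of the formulas $\gamma(\bar x)$ without the new symbols that are positive in the input atoms and logically imply $\psi$. If such a formula holds of $\bar a$ in $(M,J)$, it does so in every elementary extension, and $c(\bar a)$ is a sceptical consequence.

Conversely, let $c(\bar a)$ be a sceptical consequence. Then the elementary diagram of $(M,J)$ implies $\psi(\bar a)$. By compactness, $\psi$ is implied by a formula $\beta(\bar x)$ without the new symbols that holds of $\bar a$. Lyndon's theorem [12] gives an interpolant between $\beta$ and $\psi$ in which a relation symbol other than $=$ occurs positively, or negatively, only if it does so in both. This interpolant belongs to $\Gamma$ and holds of $\bar a$. ∎

A *positive system* is a finite set of simultaneous definitions $X_i(\bar x_i)\leftarrow\varphi_i$, where each $\varphi_i$ is first-order and is positive in the $X_j$ and in the input atoms. Its stages are obtained by iteration from the empty relations.

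**Lemma 3.** *Suppose that $\mathcal D$ has pairing, and let $\Gamma$ be as in Lemma 2. There is a positive system such that $\bar a$ enters $X_1$ at a finite stage iff $(M,J)\models\gamma(\bar a)$ for some $\gamma\in\Gamma$.*

*Proof.* Consider alternating machines with finitely many states, registers and stacks. Registers and stack cells hold elements of $M$. In one step a machine can:

- copy a register, push a register, or pop into a register;
- branch on an atomic $\Sigma$-formula in the registers;
- choose the next state, or a new value for a register, existentially or universally;
- accept, reject, or halt and accept just if a given input atom holds of the registers.

The following machine starts with $\bar a$ in its registers. It chooses two distinct elements existentially. With these as bits, two stacks with end markers provide the tape of a Turing machine. On this tape it nondeterministically generates some $\gamma\in\Gamma$, and puts it in prenex and negation normal form with unnested atoms.

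The machine then pushes $\bar a$ on a third stack and reads the prefix of $\gamma$. For each variable it chooses a value, existentially or universally, and pushes it. Next it descends through the matrix, choosing existentially at disjunctions and universally at conjunctions. On reaching a literal it fetches the arguments into registers, using a fourth stack, and tests the literal. Finitely many tests suffice, because the signature is finite.

No run pops an empty stack. Once $\gamma$ has been generated, the number of remaining steps is bounded independently of the elements chosen. So the machine accepts within some finite number of steps iff some $\gamma\in\Gamma$ holds of $\bar a$.

The pairing formula defines a surjection $\mathit{pr}:M^l\to M\times M^l$. Every $\bar s\in M^l$ *codes* the empty stack. It codes the stack $b_1b_2\cdots b_j$ if $\mathit{pr}(\bar s)=(b_1,\bar s')$ and $\bar s'$ codes $b_2\cdots b_j$.

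Give each state a relation whose arguments are the registers and one code for each stack. Showing only the affected arguments, a push and a pop with next state $X'$ are defined by

$$
\begin{aligned}
X(x,\bar s)&\leftarrow\exists\bar s'\,\big(\mathit{pr}(\bar s')=(x,\bar s)\wedge X'(x,\bar s')\big),\\
X(x,\bar s)&\leftarrow\exists x'\bar s'\,\big(\mathit{pr}(\bar s)=(x',\bar s')\wedge X'(x',\bar s')\big).
\end{aligned}
$$

The other instructions become substitutions, case distinctions on constraints, disjunctions, conjunctions, quantifiers, truth constants and input atoms. All these definitions are positive.

Take any reachable configuration and any codes for its stacks. By induction on $n$, the corresponding tuple lies in stage $n$ iff the machine accepts from that configuration within $n$ steps. For a push, $\bar s'$ exists by surjectivity, and every possible $\bar s'$ codes the new stack. Finally, define $X_1$ from the relation of the initial state by existentially quantifying the codes and the other registers. ∎

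**Lemma 4.** *For every positive system there is a defeasible theory with predicates $p_i$ such that DL derives $+\partial p_i(\bar a)$ iff $\bar a$ enters $X_i$ at a finite stage.*

*Proof.* For a literal $q(\bar x,\bar y)$, let $\mathit{no}_{\bar y}\,q$ be a new atom $n(\bar x)$ with the rules

$$\Rightarrow n(\bar x),\qquad q(\bar x,\bar y)\leadsto\neg n(\bar x).$$

We omit $\bar y$ when it is empty. For $j\ge1$, we have $+\partial n(\bar a)\in E_{j+1}$ iff $-\partial q(\bar a,\bar b)\in E_j$ for all $\bar b$. Likewise, $-\partial n(\bar a)\in E_{j+1}$ iff $+\partial q(\bar a,\bar b)\in E_j$ for some $\bar b$.

Put the $\varphi_i$ in negation normal form. Represent each subformula $\varphi$ by a literal $p_\varphi$ in its free variables, as follows.

- A constraint $C$ has the rule $C\Rightarrow p_C$. Its negation is represented by $\mathit{no}\,p_C$.
- The input atoms $+\partial e$ and $-\partial e$ are represented by $e$ and $\mathit{no}\,e$.
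- Take a new atom $e'$ with the rules $e\to e'$ and $\leadsto\neg e'$. This defeater can neither fail nor be beaten, so $e'$ acquires under $\partial$ the status that $e$ has under $\Delta$. The input atoms $+\Delta e$ and $-\Delta e$ are represented by $e'$ and $\mathit{no}\,e'$.
- For $\wedge$, $\vee$ and $\exists$ we use the rules $p_\varphi,p_\psi\Rightarrow p_{\varphi\wedge\psi}$; $\;p_\varphi\Rightarrow p_{\varphi\vee\psi}$; $\;p_\psi\Rightarrow p_{\varphi\vee\psi}$; and $p_\varphi\Rightarrow p_{\exists y\varphi}$.
- The formula $\forall y\,\varphi$ is represented by $\mathit{no}_y\,\mathit{no}\,p_\varphi$.
- The relation $X_i$ is represented by $p_i$, with the rule $p_{\varphi_i}\Rightarrow p_i$.

Each construction passes $+\partial$ upwards exactly according to the truth condition of its formula, with bounded delay. Two inductions on $j$ finish the proof. First, if $+\partial p_\varphi(\bar a)\in E_j$, then $\varphi(\bar a)$ holds at stage $j$ of the system. Second, for a constant $u$ depending only on the system, if $\varphi(\bar a)$ holds at stage $j$ then $+\partial p_\varphi(\bar a)\in E_{u(j+1)}$. ∎

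Apply the three lemmas to each conclusion form of $T$, with disjoint auxiliary predicates. Every step is effective, so we obtain the following.

**Theorem 1.** *If the infinite domain $\mathcal D$ has pairing, then DL captures every defeasible theory $T$ over $\mathcal D$. The translation can be computed from $T$ and a formula defining the pairing.*

## 5 Domains without Pairing

### 5.1 A Theory with Hard Floating Conclusions

Divide a jury of twelve into four panels of three. Let $Q\subseteq\{0,1\}^{12}$ consist of the votes in which an odd number of panels have majority $1$. Write $t_1$ for *hawk* and $t_0$ for *dove*. The theory $T_0$ has one input predicate, *jury*. It consists of the choice rules and, for each $\varepsilon\in\{0,1\}^{12}\setminus Q$, the rule

$$\mathit{jury}(X_1,\dots,X_{12}),\ t_{\varepsilon_1}(X_1),\dots,t_{\varepsilon_{12}}(X_{12})\Rightarrow\mathit{clash}.$$

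For $Z\subseteq M^{12}$, let $J[Z]$ be the input consisting of $+\Delta\,\mathit{jury}(\bar x)$ and $+\partial\,\mathit{jury}(\bar x)$ for $\bar x\in Z$.

An assignment $\tau:[m]\to\{0,1\}$ *satisfies* a tuple $\iota\in[m]^{12}$ if $\tau(\iota)\in Q$. A set $H\subseteq[m]^{12}$ is *unsatisfiable* if no assignment satisfies all its members. For $\bar a\in M^m$, let $H(\bar a)$ be the image of $H$ under $i\mapsto a_i$. For a colouring $\chi:M\to\{0,1\}$, let $Z_\chi=\{\bar x\in M^{12}:\chi(\bar x)\in Q\}$.

A total model of $T_0$ amounts to a total input and a colouring. This gives two facts.

**(A)** If $H$ is unsatisfiable, $+\partial\,\mathit{clash}$ is a sceptical consequence for $(M,J[H(\bar a)])$.

**(B)** It is not a sceptical consequence for $(M,J[Z_\chi])$.

A *$k$-obstruction* consists of a countable $M$, an unsatisfiable $H$, a tuple $\bar a$, a colouring $\chi$, and a $k$-simulation from $(M,J[H(\bar a)])$ to $(M,J[Z_\chi])$. By Lemma 1, if $k$-obstructions exist for every $k$, then no direct logic captures $T_0$.

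We need sets $H$ that appear satisfiable to an observer who can retain a bounded number of linear forms in the votes. We use Tseitin's parity contradictions [22], composed with majority. This use of majority comes from [5], and the set $S_0$ below is a crude form of the closure of [7]. Lifting of this kind, over $\mathbb F_2$, is developed in [2]. We prove the version needed here.

For $v\in\mathbb F_p^m$, let $\hat v_i$ be $0$ if $v_i=0$, and $1$ otherwise.

**Lemma 5.** *For every prime $p$ and every $h\ge1$ there are $m=m(p,h)$, an unsatisfiable $H\subseteq[m]^{12}$, and a family $\mathcal U$ of affine subspaces of $\mathbb F_p^m$ with these properties.*

- **(U1)** *$\mathbb F_p^m\in\mathcal U$, and every affine subspace that includes a member of $\mathcal U$ is a member.*
- **(U2)** *Suppose that $v+W\in\mathcal U$, and that $W'\subseteq W$ is a subspace of codimension at most $h$ in $\mathbb F_p^m$. Then $v+w+W'\in\mathcal U$ for some $w\in W$.*
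- **(U3)** *If $U\in\mathcal U$ and $\iota\in H$, then $\hat v$ satisfies $\iota$ for some $v\in U$.*

*Proof.* Let $s=\max(h^2,4)$, and take an odd $N>(p^h+1)s$. Give each edge of the $N\times N$ toroidal grid a *block* of three indices, so that $m=6N^2$. For each vertex, $H$ contains a tuple listing the blocks of its four edges.

For $v\in\mathbb F_p^m$, let $z(v)$ label each edge by the majority of $\hat v$ on its block. Call a vertex odd or even according to the sum of the labels on its edges. Then $\hat v$ satisfies the tuple of a vertex iff that vertex is odd. The number of odd vertices is always even, whereas $N^2$ is odd. So $H$ is unsatisfiable.

Let $S$ be a set of fewer than $N$ edges. A vertex is *$S$-free* if neither the horizontal nor the vertical cycle through it has an edge in $S$. Such vertices exist. A labelling of $S$ is *safe* if it extends to a labelling of all edges that has exactly one even vertex, and that vertex is $S$-free.

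The empty labelling is safe: pair off all vertices but one, and add modulo 2 a path joining each pair. Restrictions of safe labellings are safe.

A safe labelling of $S$ also extends to a safe labelling of any $S'\supseteq S$ with $|S'|<N$. To see this, walk from the even vertex along its row to the column of an $S'$-free vertex, and then along that column to the vertex. The walk avoids $S$. Flipping its labels moves the even vertex to the end of the walk.

Define $\mathcal U$ by

$$U\in\mathcal U\iff\text{for every }S\text{ with }|S|\le s,\text{ some }v\in U\text{ has }z(v)|_S\text{ safe}.$$

Property (U1) follows from the preceding remarks. For (U3), let $S$ be the four edges at the vertex of $\iota$. This vertex is not $S$-free, so a safe labelling makes it odd.

*Claim. If $U\in\mathcal U$ has codimension at most $h$, then the defining condition holds for all $S$ with $|S|\le p^hs$.*

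Write $U=\{v:\mathbf Av=b\}$, where the matrix $\mathbf A$ has at most $h$ rows. We identify edges with their blocks of columns. Start with $S_0=\emptyset$, and choose a maximal set $P$ of linearly independent columns lying in distinct blocks outside $S_0$. If $P$ spans all columns outside $S_0$, stop. Otherwise add the blocks meeting $P$ to $S_0$, and repeat.

By maximality, the columns that remain outside $S_0$ after such a step lie in the span of $P$, so their rank has dropped. The process therefore stops with $|S_0|\le h^2$.

Choose $v\in U$ with $z(v)|_{S_0}$ safe, and extend this labelling to a safe labelling $\tau$ of $S_0\cup S$. In the block of each $e\in S\setminus S_0$, reset the coordinates of $v$ outside $P$ to $\tau(e)$. The resulting change in $\mathbf Av$ lies in the span of $P$, so it can be cancelled by adjusting the coordinates in $P$.

The new vector $v'$ lies in $U$ and agrees with $v$ on the blocks of $S_0$. In the block of each $e\in S\setminus S_0$, at least two of its coordinates equal $\tau(e)$. Hence $z(v')|_S=\tau|_S$, which proves the claim.

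For (U2), note that $v+W$ is a union of at most $p^h$ cosets of $W'$. Suppose that each of them fails the defining condition for some set of at most $s$ edges. Apply the claim to the union of these sets. It gives a vector in $v+W$ that is safe on all of them. This vector lies in one of the cosets, a contradiction. ∎

### 5.2 Two Ranks

Work in a large saturated and homogeneous model $\mathbb M$ of $Th(\mathcal D)$. The *conjugates* of a tuple over a set $B$ are the tuples with the same type over $B$. The algebraic closure $\mathrm{acl}(B)$ consists of the elements with finitely many conjugates over $B$, and the definable closure $\mathrm{dcl}(B)$ of those with only one.

Let $\alpha(\bar a)$ be the least length of a tuple $\bar b$ with $\bar a\subseteq\mathrm{acl}(\bar b)$. Define $\delta(\bar a)$ in the same way from dcl. A rank is *bounded* if a single bound holds for all finite tuples in $\mathbb M$.

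**Lemma 6.**

1. *If $\alpha$ is bounded by $l$, there is $C\ge2$ such that every $n$-tuple has at most $C^n$ conjugates over some $l$-tuple.*
2. *If $\delta$ is bounded, then $\mathcal D$ has pairing.*
3. *If either rank is unbounded, then for every $n$ there is an $n$-tuple all of whose subtuples have that rank equal to their length.*

*Proof.* (1) The formulas

$$\exists\bar y\,\big(\varphi(\bar x,\bar y)\wedge\exists^{\le j}\bar x'\,\varphi(\bar x',\bar y)\big),\qquad |\bar x|=l+1,\quad|\bar y|=l,$$

cover $\mathbb M^{l+1}$. By saturation, finitely many of them do. Let $C\ge2$ bound the numbers $j$ that occur in these.

Now use induction on $n$, the case $n=0$ being trivial. Suppose that $\bar a$ has at most $C^n$ conjugates over an $l$-tuple $\bar b$. Given $a'$, choose an $l$-tuple over which $\bar ba'$ has at most $C$ conjugates. Over it, $\bar aa'$ has at most $C^{n+1}$ conjugates.

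(2) Let $\delta$ be bounded by $l\ge1$. The same covering argument, with $j=1$, gives definable partial functions $f_1,\dots,f_t:D^l\to D^{l+1}$ whose ranges cover $D^{l+1}$. Extend them definably to total functions.

A word $w\in[t]^n$ gives a function $f_w:D^l\to D^{l+n}$, by repeatedly expanding the last $l$ coordinates. The ranges of the $f_w$ cover $D^{l+n}$.

Since $D$ is infinite, the number of equality patterns of $u$-tuples is the number of partitions of $[u]$. This exceeds $t^{u+1}$ for large $u$. Assign words $w(\bar y)\in[t]^{u+1}$ to the patterns so that every word is used. Then $(\bar x,\bar y)\mapsto f_{w(\bar y)}(\bar x)$ is a definable surjection $D^{l+u}\to D^{l+u+1}$.

(3) Take a tuple of rank at least $n$, and a shortest $\bar b$ whose closure contains it. If a subtuple of $\bar b$ had rank less than its length, we could replace it and shorten $\bar b$. So the first $n$ entries of $\bar b$ will do. ∎

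Neumann's lemma [18] says that a finite set of points with infinite orbits under a permutation group can be moved off any finite set. With compactness it gives this standard fact.

**(N)** Let $A$ and $B\subseteq B'$ be countable subsets of $\mathbb M$, with $B$ algebraically closed. Some automorphism $\sigma$ fixes $B$ pointwise and has $\sigma(A)\cap B'\subseteq B$.

Call a countable model $M$ *rich* if it has the following two properties, where all tuples are finite.

- Tuples of the same type are related by an automorphism of $M$.
- If $\bar d$ has no entry in $\mathrm{acl}(\bar b)$, then for every $\bar e$ some conjugate of $\bar d$ over $\bar b$ in $M$ has no entry in $\mathrm{acl}(\bar b\bar e)$.

Every finite subset of an $\omega$-saturated model lies in a rich elementary submodel. Close it, in countably many steps, under witnesses for existential formulas, for extending finite elementary maps by one element, and for the second property. The last kind exist by (N) and saturation. Back-and-forth then supplies the automorphisms.

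### 5.3 Unbounded Algebraic Rank

**Proposition 1.** *If $\alpha$ is unbounded, there is a $k$-obstruction for every $k$.*

*Proof.* Take $m$, $H$ and $\mathcal U$ from Lemma 5, with $p=2$ and $h=k$. For $I\subseteq[m]$ with $|I|\le k$, call $\tau:I\to\{0,1\}$ *good* if $\{v:v|_I=\tau\}\in\mathcal U$.

By (U1), the empty assignment is good, and so are restrictions of good assignments. By (U2), a good assignment has a good extension to any larger index set of size at most $k$. By (U3), it satisfies every member of $H$ on which it is defined.

Choose an $m$-tuple $\bar a$ by Lemma 6(3) for $\alpha$, and a rich model $M$ containing it. The entries of $\bar a$ are distinct. For finite $B\subseteq M$ put

$$I(B)=\{i:a_i\in\mathrm{acl}(B)\}.$$

By the choice of $\bar a$, we have $|I(B)|\le|B|$.

Choose a colouring $\chi$ with the following property.

**(G)** If $\bar d$ has distinct entries, none in $\mathrm{acl}(\bar b)$, then every pattern of colours occurs on some conjugate of $\bar d$ over $\bar b$ in $M$.

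There are countably many requirements. By richness, each can be met on elements not yet coloured.

Let $\mathcal S$ consist of the restrictions $g|_B$, where $g\in\mathrm{Aut}(M)$, $|B|\le k$, and the assignment $i\mapsto\chi(ga_i)$ on $I(B)$ is good. This family contains the empty map and is closed under restriction. If a tuple of $H(\bar a)$ lies in $B$, its indices lie in $I(B)$, so its image lies in $Z_\chi$.

Let $g|_B\in\mathcal S$ with $|B|<k$. Let $\bar b$ list $g(B)$ and the elements $ga_i$ with $i\in I(B)$. Then $\mathrm{acl}(\bar b)=g(\mathrm{acl}(B))$, so $ga_i\notin\mathrm{acl}(\bar b)$ for $i\notin I(B)$.

*Forth.* Given $x$, put $B'=B\cup\{x\}$, and extend the good assignment to a good $\tau$ on $I(B')$. By (G), some automorphism $\sigma$ fixes $\bar b$ and has $\chi(\sigma ga_i)=\tau(i)$ for all $i\in I(B')\setminus I(B)$. Then $(\sigma g)|_{B'}$ is in $\mathcal S$ and extends $g|_B$.

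*Back.* Given $x'$, richness provides an automorphism $\sigma$ that fixes $\bar b$ and has $\sigma ga_i\notin\mathrm{acl}(\bar bx')$ for all $i\notin I(B)$. Put $x=(\sigma g)^{-1}x'$ and $B'=B\cup\{x\}$. Then $I(B')=I(B)$, and the assignment is unchanged. So $(\sigma g)|_{B'}$ is in $\mathcal S$, extends $g|_B$, and has $x'$ in its range. ∎

### 5.4 Bounded Algebraic Rank

When $\alpha$ is bounded, a few elements can confine any tuple to a finite orbit, and the preceding argument fails. We show that, without pairing, enough symmetry remains inside some of these orbits.

**Proposition 2.** *If $\alpha$ is bounded and $\delta$ is unbounded, there is a $k$-obstruction for every $k$. Its colouring takes the value $1$ on only finitely many elements.*

*Proof.* Take $l$ and $C$ from Lemma 6(1), and put

$$L=(C^4)!,\qquad K=L^{4k},\qquad h=\lfloor\log_2K\rfloor.$$

Let $n$ be large; the three constants do not depend on it. Choose an $n$-tuple $\bar a$ with $\delta(\bar a)=n$, an $l$-tuple $\bar b$ over which it has at most $C^n$ conjugates, and a rich model $M$ containing both.

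We shall lengthen $\bar b$. At each point, $G$ is the group of automorphisms of $M$ fixing the current $\bar b$, and $G_B$ is the pointwise stabilizer of $B$ in $G$.

*Step 1: small orbits.* While some $a_i$ has a $G$-orbit of size greater than $C^4$, append $a_i$ to $\bar b$. This divides the size of the orbit of $\bar a$ by more than $C^4$, so it happens at most $n/4$ times.

Now fix $O$ to be the union of the orbits of the $a_i$, and let $\pi$ denote restriction to $O$. The group $\pi(G)$ embeds in a product of $n$ symmetric groups of degree $C^4$. Its order is therefore at most $L^n$, and its exponent divides $L$.

*Step 2: stabilizers of small index.* While some $B\subseteq M$ with $|B|\le k$ has $[\pi(G):\pi(G_B)]>K$, append $B$ to $\bar b$. This happens at most $n/(4k)$ times. At the end, $|\bar b|\le l+n/2$, and

$$[\pi(G):\pi(G_B)]\le K\qquad\text{for all }B\subseteq M\text{ with }|B|\le k.\tag{1}$$

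The group $\pi(G)$ is still large. Fixing a point that a group moves at least halves the group. So some set of at most $\log_2|\pi(G)|$ points of $O$ has trivial stabilizer in $\pi(G)$.

Over these points and $\bar b$, the tuple $\bar a$ has only one conjugate. Indeed, its finitely many conjugates all lie in $M$, and are therefore images of $\bar a$ under automorphisms of $M$ fixing those parameters. Since $\delta(\bar a)=n$, we conclude that

$$\log_2|\pi(G)|\ge n/2-l.\tag{2}$$

*Step 3: an elementary abelian subgroup.* Only primes $p\le L$ divide $|\pi(G)|$. By (2), the order of a largest Sylow subgroup $P$ tends to infinity with $n$.

A maximal abelian normal subgroup $A$ of the $p$-group $P$ is its own centralizer in $P$. Hence $|P|\le|A|\cdot|A|!$, and $|A|$ tends to infinity too. As $A$ has exponent at most $L$, its number of cyclic factors tends to infinity.

For large $n$, then, $\pi(G)$ has a subgroup $V\cong\mathbb F_p^r$ with $p\le L$ and $r\ge h\cdot m(p,h)$. Take $m$, $H$ and $\mathcal U$ from Lemma 5 for these $p$ and $h$. We write $V$ additively.

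*Step 4: coordinates.* By (1), the stabilizer $V_o$ of any $o\in O$ has codimension at most $h$ in $V$. Thus fewer than $m$ stabilizers have non-zero intersection. Since $V$ acts faithfully, we can choose points $o_1,\dots,o_m\in O$ and linear forms $\lambda_1,\dots,\lambda_m$ such that $\lambda_i$ vanishes on $V_{o_i}$ but not on $\bigcap_{j<i}V_{o_j}$.

These forms are linearly independent. The points have different stabilizers in the abelian group $V$, so they lie in different $V$-orbits.

Replace $V$ by a subspace that $(\lambda_1,\dots,\lambda_m)$ maps isomorphically onto $\mathbb F_p^m$, and identify the two. Then

$$v\cdot o_i=o_i\quad\text{implies}\quad v_i=0.\tag{3}$$

We may therefore define $\chi(v\cdot o_i)=\hat v_i$ for $v\in V$ and $i\in[m]$, and $\chi=0$ elsewhere.

*Step 5: the simulation.* For $B\subseteq M$ with $|B|\le k$, put $W(B)=V\cap\pi(G_B)$. By (1), this subspace has codimension at most $h$ in $V$. If $g\in G$ and $\pi(g)\in V$, then conjugation by $\pi(g)$ fixes $V$ pointwise and carries $\pi(G_B)$ to $\pi(G_{gB})$. Hence

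$$W(gB)=W(B).\tag{4}$$

Let $\mathcal S$ consist of the restrictions $g|_B$ with

$$g\in G,\qquad\pi(g)\in V,\qquad|B|\le k,\qquad\pi(g)+W(B)\in\mathcal U.$$

We show that $\mathcal S$ is a $k$-simulation from $(M,J[H(\bar o)])$ to $(M,J[Z_\chi])$. By (U1), it contains the empty map and is closed under restriction.

Let $g|_B\in\mathcal S$, and suppose that $B$ contains $o_i$ for every index $i$ of some $\iota\in H$. By (3), these coordinates are constant on $\pi(g)+W(B)$. By (U3), $\widehat{\pi(g)}$ satisfies $\iota$. Since $\chi(go_i)=\widehat{\pi(g)}_i$, the image of the corresponding tuple lies in $Z_\chi$.

Now suppose that $|B|<k$.

*Forth.* Given $x$, put $W'=W(B\cup\{x\})\subseteq W(B)$. By (U2), there is $w\in W(B)$ with $\pi(g)+w+W'\in\mathcal U$. Choose $\sigma\in G_B$ with $\pi(\sigma)=w$. Then $(g\sigma)|_{B\cup\{x\}}$ is in $\mathcal S$ and extends $g|_B$.

*Back.* Given $x'$, put $W'=W(gB\cup\{x'\})$. By (4), $W'\subseteq W(B)$. Choose $w$ and $\sigma$ as before, and put $x=(g\sigma)^{-1}x'$. Applying (4) to $g\sigma$ gives $W(B\cup\{x\})=W'$. So $(g\sigma)|_{B\cup\{x\}}$ is in $\mathcal S$, extends $g|_B$, and has $x'$ in its range. ∎

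### 5.5 The Characterization

The results of this section and the previous one now fit together.

**Theorem 2.** *For an infinite domain $\mathcal D$ of finite signature, the following are equivalent.*

1. *$\mathcal D$ has pairing.*
2. *DL captures every defeasible theory over $\mathcal D$.*
3. *Some direct logic captures $T_0$ over $\mathcal D$.*

*Proof.* Theorem 1 shows that (1) implies (2). Since *DL* is direct, (2) implies (3). If (1) fails, $\delta$ is unbounded by Lemma 6(2). Then Proposition 1 or Proposition 2 gives a $k$-obstruction for every $k$. By Lemma 1 and facts (A) and (B), statement (3) fails. ∎

The negative case includes the real and complex fields, $(\mathbb Q,+,<)$, $(\mathbb Z,+,<)$, $(\mathbb Q,<)$, $(\mathbb N,\mathit{succ})$, and an infinite set with equality. In each of these, algebraic closure satisfies the exchange law. An independent $n$-tuple in $\mathbb M$ then has $\alpha=n$, whereas pairing would bound $\alpha$.

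The theory $T_0$ has no constraints, strict rules or priorities, and its only recursion is in the choice rules. The lower bound uses nothing about its extensions beyond (A) and (B). It therefore also holds if extensions are required to be stable models, or to lie over $M$ itself.

## 6 Other Classes of Inputs

Definition 2 asks a translation to work for partial inputs, and over all models of $Th(\mathcal D)$. We now relax each demand in turn. Theorem 1 is unaffected, so only the lower bounds need attention.

### 6.1 Sets of Facts

An input is *factual* if it gives $+\Delta$ and $+\partial$ to the literals in some set, possibly infinite, and $-\Delta$ and $-\partial$ to all other input literals. A translation can now exploit the absence of a fact.

Take binary input predicates *next* and *adj*. A *tight cycle* is a sequence $x_0,\dots,x_j$ such that $\mathit{next}(x_i,x_{i+1})$ for $i<j$, $\mathit{next}(x_j,x_0)$, and $\mathit{adj}(x_i,x_{i'})$ for all $i<i'$. With new predicates *mem* and *path*, let $\theta$ be the conjunction of the universal closures of

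$$
\begin{aligned}
&\exists y\,\big(\mathit{path}(u,u,y)\wedge\forall z\,(\mathit{mem}(z,y)\leftrightarrow z=u)\big),\\[3pt]
&\mathit{path}(u,x,y)\wedge\mathit{next}(x,x')\wedge\forall z\,(\mathit{mem}(z,y)\to\mathit{adj}(z,x'))\\
&\qquad\to\exists y'\,\big(\mathit{path}(u,x',y')\wedge\forall z\,(\mathit{mem}(z,y')\leftrightarrow(\mathit{mem}(z,y)\vee z=x'))\big),\\[3pt]
&\neg\big(\mathit{path}(u,x,y)\wedge\mathit{next}(x,u)\big).
\end{aligned}
$$

If there is a tight cycle, then following it with the first two formulas contradicts the third.

If there is none, $\theta$ can be satisfied. Let *mem* describe a bijection between the infinite universe and its finite subsets. Let $\mathit{path}(u,x,y)$ say that $y$ is the set of entries of a *next*-path from $u$ to $x$ in which each entry is *adj*-related to all later ones.

The theory $T_1$ has choice rules for *mem* and *path*, and represents $\neg\theta$ by an atom *goal* using the non-recursive constructions of Lemma 4. In total models these compute the classical connectives. So, for a factual input, $+\partial\,\mathit{goal}$ is a sceptical consequence iff there is a tight cycle.

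**Theorem 3.** *If $\alpha$ is unbounded, no direct logic captures $T_1$ over $\mathcal D$, even when only factual inputs are considered.*

*Proof.* We use free amalgamation, in the manner of Henson [9], over algebraically closed sets. Fix $k$. We build two increasing chains $(M_n,F_n)$ and $(M'_n,F'_n)$ of countable elementary submodels of $\mathbb M$ with sets of atomic facts. No step adds a fact among old elements.

Alongside the chains we build a countable family of *links*. A link with *base* $B\subseteq M_n$, where $|B|\le k$, is an elementary bijection $f:\mathrm{acl}(B)\to\mathrm{acl}(fB)\subseteq M'_n$ that preserves facts in both directions. With each link we include its restrictions to the closures of subsets of its base.

Take a $(k+1)$-tuple $\bar a$ from Lemma 6(3) for $\alpha$, and let $M_0=M'_0$ contain it. Let $F_0$ consist of just the facts that make $\bar a$ a tight cycle, and let $F'_0$ be empty. No entry of $\bar a$ lies in $\mathrm{acl}(\emptyset)$, so the identity on that set is a link.

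We maintain that $F'_n$ has no tight cycle, and that every tight cycle of $F_n$ passes through all of $\bar a$. Since $\alpha(\bar a)=k+1$, it follows that on neither side does the closure of $k$ elements contain a tight cycle.

Consider a link $f$ with base $B$, where $|B|<k$, and an element $x\in M_n$. Put $A=\mathrm{acl}(B\cup\{x\})$. By (N), $f$ extends to an elementary map $f'$ on $A$ with $f'(A)\cap M'_n=\mathrm{acl}(fB)$. Let $M'_{n+1}$ include $M'_n\cup f'(A)$, and add the images of the facts within $A$. Leave the other side unchanged.

Because $f$ is a link, no new fact lies within $M'_n$, and $f'$ is a link. Any two distinct entries of a tight cycle occur in a common fact. So a tight cycle would lie within $M'_n$ or within $f'(A)$, and none has been created.

The back step is symmetric, and creates no tight cycle for the same reason. Schedule all these tasks in $\omega$ steps and take unions. The restrictions of the links to their bases form a $k$-simulation between two factual inputs. The first has a tight cycle and the second has none. As $k$ was arbitrary, Lemma 1 completes the proof. ∎

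If $\mathcal D$ has a linear order definable without parameters, then $\mathrm{acl}=\mathrm{dcl}$, so $\alpha=\delta$. Lemma 6(2) and Theorems 1 and 3 give the following.

**Corollary 1.** *Over an infinite linearly ordered domain of finite signature, DL captures every theory on factual inputs iff the domain has pairing.*

The proof also has a purely logical consequence. Over an ordered domain without pairing, no $k$-variable sentence says, in all expansions of all models of $Th(\mathcal D)$, that there is a tight cycle with $k+1$ entries. This is a converse to the classical fact that pairing lets first-order logic manage with finitely many variables [21].

### 6.2 The Intended Domain

A domain is *uniformly finite* if, in each definable family of its subsets, the finite members have bounded size. Examples are $(\mathbb Q,+,<)$, the field of real algebraic numbers, and $(\mathbb N,\mathit{succ})$.

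We use a lemma of Chatzidakis and Pillay [6, Section 2]. For a uniformly finite domain and any formula $\varphi(\bar x,\bar y)$, there is a formula $\varphi^*(\bar y)$ that holds of $\bar b$ in $\mathbb M$ iff $\varphi(\bar x,\bar b)$ has a solution with no entry in $\mathrm{acl}(\bar b)$.

**Lemma 7.** *Let $\mathcal D$ be countable, uniformly finite and without pairing. For every $k$ there is a $k$-obstruction such that $(M,\chi)$ satisfies each first-order sentence that is true for all colourings of $\mathcal D$.*

*Proof.* If $\alpha$ is bounded, use Proposition 2. There $\chi$ marks a set of some finite size $j$. The statement that a sentence holds for all marked sets of size $j$ is a $\Sigma$-sentence, so it transfers from $\mathcal D$ to $M$.

Otherwise, consider the formulas $\varphi(\bar x,\bar b)$ over $\mathcal D$ that force the entries of $\bar x$ to be distinct and have $\varphi^*(\bar b)$ true. By (N), each has solutions avoiding any given finite subset of $D$, and hence has such solutions in $\mathcal D$. So we can colour $\mathcal D$ in such a way that each of these formulas has solutions with every pattern of colours.

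This property is a first-order scheme. Hence an $\omega$-saturated elementary extension of the coloured domain satisfies (G). It also contains a tuple $\bar a$ as required in Proposition 1. Closing under witnesses gives a countable elementary substructure $(M,\chi)$ that contains $\bar a$, is rich, and satisfies (G). The rest of the proof of Proposition 1 applies to it. ∎

Obtain $T_2$ from $T_0$ by giving every predicate an extra first argument $Y$, and adding the atom $\mathit{all}=\mathit{no}_Y\,\mathit{no}\,\mathit{clash}(Y)$. In a total model, *all* says that there is a clash for every $Y$.

**Theorem 4.** *Let $\mathcal D$ be countable, uniformly finite and without pairing. Then DL does not capture $T_2$, even when only inputs over $\mathcal D$ itself are considered.*

*Proof.* Suppose that $T'$ is such a translation, with $c'$ representing $+\partial\,\mathit{all}$. There is $k$ such that, for each $n$, a closed first-order $k$-formula $\psi_n$ expresses $c'\in E_n$. Take a $(k+1)$-obstruction from Lemma 7, with simulation $\mathcal S$.

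Let $J[y,Z]$ be the input that gives $+\Delta$ and $+\partial$ to $\mathit{jury}(z,\bar x)$ when $z\ne y$ or $\bar x\in Z$, and contains nothing else.

For every $y\in D$ and every colouring $\chi_0$ of $\mathcal D$, the conclusion $+\partial\,\mathit{all}$ is not a sceptical consequence for $J[y,Z_{\chi_0}]$. So $\psi_n$ is false there. By Lemma 7, $\psi_n$ is false in $(M,J[y',Z_\chi])$ for every $y'\in M$.

Given $y\in M$, choose $y'$ with $\{y\mapsto y'\}\in\mathcal S$. The maps $f$ of size at most $k$ with $f\cup\{y\mapsto y'\}\in\mathcal S$ form a $k$-simulation from $(M,J[y,H(\bar a)])$ to $(M,J[y',Z_\chi])$. Hence $\psi_n$ is false in $(M,J[y,H(\bar a)])$ for every $y$. This is a first-order property of $\bar a$ in the signature $\Sigma$, so some tuple $\bar a^n$ has it in $\mathcal D$.

Choose distinct $y_0,y_1,\dots\in D$, and put

$$J=\bigcap_nJ[y_n,H(\bar a^n)].$$

Every $\psi_n$ is positive in the input, so every $\psi_n$ is false in $(\mathcal D,J)$. Thus *DL* does not derive $c'$.

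On the other hand, for every $y$ there is a tuple $\bar u$ such that $J$ asserts $\mathit{jury}(y,\bar x)$ for all $\bar x\in H(\bar u)$. This remains true in elementary extensions of $(\mathcal D,J)$. Since $H$ is unsatisfiable, $+\partial\,\mathit{all}$ is a sceptical consequence, a contradiction. ∎

## 7 Conclusion

Over an infinite constraint domain, whether direct scepticism can express the intersection of the total models is decided by one first-order property of the domain. With pairing, *DL* itself suffices. Without pairing, no direct logic does, so neither extra tags nor well-founded failure will help.

The translation of Theorem 1 searches through formulas, and we make no claim for its efficiency. It also relies on the first-order character of total models, so it does not cover stable models in general. Our lower bounds use infinite inputs. The exact boundary remains open for finite inputs, for factual inputs over unordered domains, and for inputs over intended domains such as $(\mathbb Z,+,<)$ that are not uniformly finite.
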